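# Approximation thresholds for partial vertex cover in regular hypergraphs of bounded edge degree

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal H$ be a $\Delta$-regular hypergraph in which every edge meets at most $D$ edges, where $\Delta$ and $D$ are constants and the edge sizes are unrestricted. The $k$-partial vertex cover problem asks for the fewest vertices that meet at least $k$ edges. El Ouali, Fohlin and Srivastav gave approximation ratios in terms of the edge size and one of $\Delta$ and $D$. We show that the best randomized polynomial-time ratio $\rho$ changes from constant to logarithmic at $D=2\Delta$, and we find its leading term through the transition. All hardness results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If $D=h\Delta$ for an integer $h\ge2$, then $\rho\sim\ln\Delta/(h\ln\frac h{h-1})$ as $\Delta\to\infty$. If $D=(2-1/d)\Delta$, $L=\log_4\Delta$ and $d\to\infty$, then $\rho\sim d/2$ for $d\le L$ and $\rho\sim L-L^2/(2d)$ for $d\ge L$. The problem is polynomially solvable for $D<5\Delta/3$, whereas $\rho>1$ for $D\ge(5\Delta+7)/3$ and $\Delta\ge8$. The standard linear program cannot give these ratios, as its integrality gap can be $(1-o(1))\ln\Delta$ already for $D=(1+o(1))\Delta$.

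**Keywords** Hardness of approximation · Hypergraphs · Partial vertex cover · Edge degree · Randomized rounding

## 1 Introduction

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with $m$ edges. A *$k$-partial vertex cover* is a set of vertices that meets at least $k$ edges, and the task is to find a smallest one. The case $k=m$ is the hitting set problem or, in dual language, the set cover problem.

Three parameters measure how sparse an instance is: the maximum edge size $l$, the maximum vertex degree $\Delta$, and the maximum edge degree $D$. They satisfy $\Delta\le D\le l\Delta$. We ask for the best possible ratio when $\Delta$ and $D$ are constants and $l$ is unrestricted. We consider regular hypergraphs, because otherwise the quotient $D/\Delta$ carries no information: one extra star with $D$ edges makes it equal to 1.

### 1.1 Previous work

Gandhi et al. (2004) gave an $l$-approximation. For constant $l$ this is optimal under the unique games conjecture (Khot and Regev 2008), and for $l\ge4$ already under $\mathrm P\ne\mathrm{NP}$ (Karthik and Minzer 2026). El Ouali et al. (2016) round the standard linear program and then repair the solution. For unrestricted $l$ they state the ratios $l(1-\frac1{6D})$ and, if $k\ge m/4$, $l(1-\frac{2-\sqrt3}{6\Delta})$.

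For uniform hypergraphs, their Theorem 4 states a ratio against the linear program that falls to 1 at $l=4\Delta$. It cannot hold in that whole range. Replacing each vertex of $K_{\Delta+1}$ by $2\Delta$ copies gives a $4\Delta$-uniform, $\Delta$-regular hypergraph with integrality gap $2\Delta/(\Delta+1)$.

For large $l$ the benchmark is the greedy ratio $1+\ln\Delta$, which holds for every $k$ (Slavík 1997). Trevisan (2001) proved hardness $\ln\Delta-O(\ln\ln\Delta)$ when only $\Delta$ is bounded. For $k=m$, Saket and Sviridenko (2012) combine $l$ and $\Delta$ in the ratio $1+(l-1)(1-\Delta^{-1/(l-1)})$. We know of no earlier bound that depends on $D/\Delta$.

Our reduction builds on several known ideas. Partition systems are due to Lund and Yannakakis (1994) and Feige (1998); see also Moshkovitz (2015). Degree reduction by sampling goes back to Trevisan (2001). Manurangsi (2019) analysed it by a union bound over lists of labels, and obtained hardness $\Omega(d/\log d)$ for minimum label cover of degree $d$. Lee and Manurangsi (2024) and Minzer and Zheng (2024) used alphabets much larger than the degree to reach the optimal factor $(\frac12-o(1))d$ for Max 2-CSP.

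### 1.2 Our contribution

Let $\rho(\Delta,D)$ be the best ratio on $\Delta$-regular hypergraphs of edge degree at most $D$. Throughout this subsection we assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Put
$$\varphi(\kappa):=\frac1{\kappa\ln\frac{\kappa}{\kappa-1}},\qquad 
\Phi(d,L):=\min_{0\le x\le1}\Big(\frac{x^2d}2+(1-x)L\Big)=\begin{cases}d/2,&d\le L,\\ L-\frac{L^2}{2d},&d\ge L.\end{cases}$$

For $\kappa=D/\Delta\ge2$ and $\Delta\to\infty$ we prove that $\rho/\ln\Delta$ lies between $\varphi(\lfloor\kappa\rfloor)-o(1)$ and $\varphi(\kappa)+o(1)$. The two constants agree at all integers and are always within a factor $1.14$ of each other.

For $D=(2-1/d)\Delta$ we prove $\rho\le d/2+O(1)$, independently of $l$ and $\Delta$. As $d\to\infty$ we prove $\rho=(1+o(1))\Phi(d,\log_4\Delta)$. The change from constant to logarithmic ratios is therefore completed in a window of width of order $\Delta/\ln\Delta$ below $2\Delta$. For example, regular graphs have $D=2\Delta-1$ and admit ratio 2, while regular hypergraphs with the same two degrees have threshold $(\frac12+o(1))\log_2\Delta$.

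These lower bounds hold already for $k=m$, and the algorithms work for every $k$. We also locate the onset of hardness at $D=5\Delta/3+O(1)$. Our hard instances are regular but not uniform, and the exponents in our running times depend on $\Delta$, $D$ and the accuracy.

### 1.3 Outline of the paper

Sect. 2 fixes notation and states the results we use. Sect. 3 constructs the hard instances, and Sect. 4 presents the algorithm. We compare the two for $D\ge2\Delta$ in Sect. 5 and for $D<2\Delta$ in Sect. 6. Sect. 7 treats exact solvability.

## 2 Preliminaries and definitions

### 2.1 Graph-theoretical notions

Edges are nonempty and distinct. For a vertex $v$ let $P_v$ be the set of edges containing $v$. The degree of an edge $E$ is $|\bigcup_{v\in E}P_v|$, the number of edges meeting $E$, including $E$ itself. Let $\mathcal R(\Delta,D)$ be the class of hypergraphs with all $|P_v|=\Delta$ and all edge degrees at most $D$.

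We write $\mathrm{Opt}$ for the optimum and $\mathrm{Opt}^*$ for the value of the standard linear program, which for $k=m$ is the fractional cover number. We define $\rho(\Delta,D)$ as the infimum of the ratios that a randomized polynomial-time algorithm achieves with probability at least $2/3$, for all $\mathcal H\in\mathcal R(\Delta,D)$ and $k\le m$. It is nondecreasing in $D$.

The *overlap* of two vertices is $\omega(u,v):=|P_u\cap P_v|/\Delta$. The graph $G$ on $V$ joins distinct vertices of positive overlap, and $G_\eta$ joins those of overlap at least $\eta$.

We write $a_+=\max\{a,0\}$. The function $\varphi$ increases from $\varphi(2)=1/\ln4$ to 1. The function $\Phi$ is nondecreasing in both arguments and homogeneous of degree one, and $\frac12\min\{d,L\}\le\Phi(d,L)\le L$.

### 2.2 Known results

A *projection game* with alphabet $[q]$ is a bipartite graph with a map $\pi_e:[q]\to[q]$ on each edge $e=(u,w)$. Its value is the largest fraction of edges with $\pi_e(a(u))=a(w)$, over all labelings $a$. The order of quantifiers in the next theorem matters to us. It is the one stated in the abstract of the cited paper.

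**Theorem 1** (Minzer and Zheng 2024) *For every $\epsilon>0$, every sufficiently large power of two $q$, and every $\delta>0$, it is NP-hard to distinguish projection games with alphabet $[q]$ of value at least $1-\delta$ from those of value at most $q^{-1+\epsilon}$.*

The *claw* is $K_{1,3}$. The *net* is a triangle with a pendant vertex at each corner.

**Theorem 2** (Duffus et al. 1981) *A connected graph with no induced claw and no induced net has a Hamiltonian path.*

We also use that maximum independent set in cubic graphs is APX-hard (Alimonti and Kann 2000).

## 3 The hard instances

Fix an integer $h\ge2$ and $0<\epsilon<1/10$. Let $r$ be an integer with
$$r_0\le r\le\ln^2\Delta,\tag{1}$$
where $r_0=r_0(h,\epsilon)$ is sufficiently large. This forces $\Delta$ to be large as well. Let $q$ be the power of two in $[\Delta,2\Delta)$, and put
$$\lambda:=\lfloor(1-\epsilon)\varphi(h)\ln\Delta\rfloor .$$

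### 3.1 Sparse constraint systems

A *constraint* consists of distinct variables $u_1,\dots,u_h$ and maps $\pi_1,\dots,\pi_h:[q]\to[q]$. A labeling $a$ *satisfies* it if all $\pi_i(a(u_i))$ are equal. Lists $\Lambda_u\subseteq[q]$ *match* it if two of the sets $\pi_i(\Lambda_{u_i})$ intersect.

**Lemma 1** *There is a constant $c_h$, depending only on $h$, and a randomized polynomial-time reduction from SAT to constraint systems in which each variable occurs in at most $r$ constraints. Writing $N$ for the number of variables, the following holds with probability at least $0.9$.*

*(i) If the formula is satisfiable, some labeling violates at most $\epsilon N/\Delta$ constraints.*

*(ii) Otherwise, let $X$ be any set of $xN$ variables. If lists $(\Lambda_u)_{u\in X}$ of size at most $\lambda$ match every constraint inside $X$, then $\sum_{u\in X}|\Lambda_u|\ge(x^h/h-c_h\epsilon)rN$.*

*Proof* Take a game from Theorem 1 with $\delta=\epsilon/(10r\Delta)$. Let $U$ be its left side, and let $\nu(u)$ be the fraction of edges at $u\in U$. Put $N_0=\lceil|U|/\epsilon\rceil$. The variables are $\lceil\nu(u)N_0\rceil$ copies of each $u$, so $N_0\le N\le(1+\epsilon)N_0$.

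To draw a constraint, choose a right vertex $w$ with probability proportional to its degree, and then $h$ independent uniform edges at $w$. For each edge take its map and a uniform copy of its left end. This distribution has three properties:

- A given position holds a given variable with probability at most $1/N_0$.
- Two given positions hold the same variable with probability at most $|U|/N_0\le\epsilon$.
- All positions lie in $X$ with probability at least $(x-\epsilon)_+^h\ge x^h-h\epsilon$. Indeed, one position misses $X$ with probability at most $(1-x)(1+\epsilon)$. Given $w$ the positions are independent and identically distributed, so Jensen's inequality applies.

Draw $S=\lfloor(1-\epsilon)rN_0/h\rfloor$ constraints independently. Delete those with a repeated variable, and those containing a variable that occurs in more than $r$ drawn constraints.

For a variable of a given constraint, the number of other constraints containing it is binomial with mean at most $(1-\epsilon)r$. By Chebyshev's inequality it reaches $r$ with probability at most $1/(\epsilon^2r)\le\epsilon$. So a constraint is deleted with probability at most $h^2\epsilon$. With probability at least $0.98$, at most $50h^2\epsilon S$ constraints are deleted.

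(i) Give every copy the label of its original in an optimal labeling of the game. The expected number of violated constraints is at most $h\delta S\le\epsilon N/(10\Delta)$. Now apply Markov's inequality.

(ii) By Hoeffding's inequality, every $X$ contains at least $(x^h-(h+1)\epsilon)S$ drawn constraints, except with probability $2^Ne^{-2\epsilon^2S}\le0.01$.

Fix lists of size at most $\lambda$ for all variables, possibly empty, with total size $\ell$. Label the game randomly as follows. A left vertex takes a random label from the list of a random copy. A right vertex chooses a random incident edge, draws a label for its left end in the same way, independently, and takes the image of that label. Empty lists give arbitrary labels.

The expected value of this labeling is at least $\lambda^{-2}$ times the probability that the lists match a random constraint in its first two positions. Hence they match a random constraint with probability at most $h^2\lambda^2q^{-1+\epsilon}\le q^{-1+2\epsilon}$.

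Put $s=\lceil(\ell+N)/(1-3\epsilon)\rceil$. Since $eS/s\le er\le q^\epsilon$, the probability that the lists match at least $s$ drawn constraints is at most
$$(eS/s)^sq^{-(1-2\epsilon)s}\le q^{-(1-3\epsilon)s}\le q^{-\ell-N}.$$
There are at most $(Nq)^\ell/\ell!$ choices of lists with total size $\ell$. Summing over $\ell$ bounds the total failure probability by $(e/q)^N\le0.01$.

Outside the failure events, any lists as in (ii) satisfy
$$\frac{\ell+N}{1-3\epsilon}\ge\big(x^h-(h+1)\epsilon-50h^2\epsilon\big)S .$$
Since $S=(1-O(\epsilon))rN/h$ and $N\le\epsilon rN$, the assertion follows. ∎

### 3.2 The hypergraph

We need a partition system in which a bad choice leaves many points uncovered.

**Lemma 2** *There is a multiset $Y$ of $g\le\Delta^{1-\epsilon/2}$ maps $y:[q]\to[h]$ with the following properties.*

*(i) For all $c\in[q]$ and $i\in[h]$, exactly $g/h$ members have $y(c)=i$.*

*(ii) For every $A\subseteq[q]$ with $|A|\le h\lambda$ and every $y_0:A\to[h]$, more than $h\lambda$ members differ from $y_0$ at every point of $A$.*

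*(iii) Every member takes every value at least $(1-\epsilon)q/h$ times.*

*Proof* Draw $\lceil\Delta^{1-\epsilon}(h\lambda\ln(qh)+1)\rceil$ uniform maps. It suffices to consider the at most $(qh)^{h\lambda}$ pairs $(A,y_0)$ with $|A|=h\lambda$. A uniform map differs from $y_0$ on all of $A$ with probability $(1-1/h)^{h\lambda}\ge\Delta^{-1+\epsilon}$. So with probability at least $1-1/e$, every pair has such a map. Property (iii) fails with probability $o(1)$ by Hoeffding's inequality. Replace each map by its $h$ shifts modulo $h$, and repeat each of these $h\lambda+1$ times. ∎

**Theorem 3** *Suppose that (1) holds and $D\ge h\Delta-(1-\epsilon)\Delta/r$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,*
$$(1+\epsilon)\,\rho(\Delta,D)\ \ge\ \min_{0\le x\le1}\Big(\frac{x^hr}h+(1-x)\lambda\Big)-c_h\epsilon r .$$
*This holds already for $k=m$.*

*Proof* Take a system from Lemma 1. We describe the hypergraph dually: its edges are *points*, and each vertex is given by the set of points it covers.

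Put $b=\lfloor\Delta/r\rfloor-g$. Each constraint $f$ gets $g$ *test points* $(f,y)$, $y\in Y$, and $b$ *shared points*. A variable $u$ that occurs in $r_u\ge1$ constraints gets $\Delta-r_u(b+g/h)\ge0$ *private points*. Other variables get no points and no vertices.

Let $R_u$ consist of the private points of $u$ and all points of its constraints. Then $\Delta<|R_u|\le\Delta+rg$. For $a\in[q]$, the *base set* $P(u,a)$ contains all private and shared points of $R_u$. For each constraint $f$ having $u$ in position $i$, it also contains the points $(f,y)$ with $y(\pi_i(a))=i$. By Lemma 2(i), $|P(u,a)|=\Delta$.

The vertices are all triples $(u,a,P)$ with
$$P\subseteq R_u,\qquad|P|=\Delta,\qquad|P\setminus P(u,a)|\le1 .$$
Such a vertex *belongs to* $u$, has *label* $a$, and covers $P$. The construction takes polynomial time, because $\Delta$ is a constant.

**Claim 1** *The hypergraph lies in $\mathcal R(\Delta,D)$.*

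It is $\Delta$-regular, and every point is covered by some vertex. Let $p\in R_u$ and $p'\ne p$, and take a base set of $u$. If it contains both points, exchange $p$ for another point of $R_u$. If it contains neither, exchange one of its points for $p$. In all cases some vertex covers exactly one of $p,p'$, so the edges are distinct.

Every point is covered only by vertices belonging to the $h$ variables of a single constraint. Their sets $R_u$ have at least $b+g$ points in common. Since $r^2g=o(\Delta)$, all edge degrees are at most
$$h(\Delta+rg)-\lfloor\Delta/r\rfloor\le h\Delta-(1-\epsilon)\Delta/r .$$

**Claim 2** *In case (i) of Lemma 1, $\mathrm{Opt}\le(1+\epsilon)N$.*

The base sets given by the labeling cover all private and shared points. If $f$ is satisfied with common value $c$, the variable in position $y(c)$ covers $(f,y)$. At most $g\epsilon N/\Delta\le\epsilon N$ points remain, and we cover them one by one.

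**Claim 3** *In case (ii) of Lemma 1, every cover $C$ has $|C|/N\ge x^hr/h+(1-x)\lambda-c_h\epsilon r$ for some $x\in[0,1]$.*

Let $X$ be the set of variables to which at most $\lambda$ members of $C$ belong, and write $|X|=xN$. For $u\in X$ let $\Lambda_u$ be the set of labels of these members.

Suppose a constraint $f$ inside $X$ is not matched. Then the sets $\pi_i(\Lambda_{u_i})$ are disjoint, and we can define $y_0$ to be $i$ on the $i$-th of them. By Lemma 2(ii), more than $h\lambda$ test points of $f$ lie in no $P(u_i,a)$ with $a\in\Lambda_{u_i}$. At most $h\lambda$ members of $C$ belong to $u_1,\dots,u_h$, and each covers at most one of these points. This contradicts that $C$ is a cover.

So Lemma 1(ii) applies to $X$. The other variables contribute at least $(1-x)N\lambda$ members of $C$, which proves Claim 3.

By Claims 1–3, an algorithm with a smaller ratio than asserted would decide SAT with bounded error. ∎

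The same partition system limits every analysis that compares a cover with $\mathrm{Opt}^*$.

**Proposition 1** *As $\Delta\to\infty$, there are $\Delta$-regular hypergraphs with $D=(1+o(1))\Delta$ and, for $k=m$, $\mathrm{Opt}\ge(1-o(1))\ln\Delta\cdot\mathrm{Opt}^*$.*

*Proof* The points are the members of $Y$ and $\Delta-g/h$ further points. For $c\in[q]$ form a base set from the further points and all $y$ with $y(c)=1$. The vertices are the base sets and all sets obtained from them by one exchange. The edges are distinct as in Claim 1, and $D\le m\le\Delta+g$.

By Lemma 2(iii), weight $h/((1-\epsilon)q)$ for each $c$ gives a fractional cover. By Lemma 2(ii) with $y_0\equiv1$, we have $\mathrm{Opt}>h\lambda$. The gap is therefore at least $(1-\epsilon)\lambda$. Let $h\to\infty$ and $\epsilon\to0$ slowly. ∎

## 4 The algorithm and its basic estimates

From now on, "bounded" means bounded in terms of $\Delta$, $D$ and the accuracy $\epsilon$. Our algorithms first keep only one vertex from each class with equal sets $P_v$. This changes neither $\mathrm{Opt}$ nor the degrees. Afterwards every edge has at most $2^D$ vertices, so $G$ has bounded degree.

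### 4.1 The algorithm

A *scheme* gives each vertex $v$ a set $T_v$ of *tokens*. Let $B_j$ be the set of vertices holding token $j$. We require all $|T_v|$ and $|B_j|$ to be bounded. The scheme *serves* an edge $E$ if
$$\prod_j\big(1-y(B_j)\big)\le1/\Delta\quad\text{for every probability vector }y\text{ on }E .$$
In particular, $E$ is served if all its vertices hold a common token.

Let $s$ be a fixed bound on all $|B_j|$ and $|E|$. We use the relaxation of Sherali and Adams (1990). For each $B\subseteq V$ with $|B|\le s$ it has a distribution $\mu_B$ on the subsets of $B$, and these distributions are consistent under restriction. Put $x_v=\mu_{\{v\}}(\{v\})$ and $z_E=1-\mu_E(\emptyset)$. We minimize $\sum_vx_v$ subject to $\sum_Ez_E\ge k$. This linear program has polynomial size and value at most $\mathrm{Opt}$.

**Algorithm 1**

1. Solve the relaxation.
2. Draw a scheme, independently of the solution.
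3. For each token $j$ draw $C_j\sim\mu_{B_j}$, independently. Put $C=\bigcup_jC_j$.
4. While fewer than $k$ edges are covered, add a vertex of an uncovered edge.

The repair step and the separate treatment of small instances follow Gandhi et al. (2004) and El Ouali et al. (2016).

**Lemma 3** *Suppose that on $\mathcal R(\Delta,D)$ one can draw, in polynomial time, a scheme that always serves all edges and has $\mathbb E|T_v|\le t$ for every $v$. Then $\rho(\Delta,D)\le t+2$.*

*Proof* Step 3 selects at most $\sum_vx_v\mathbb E|T_v|\le t\,\mathrm{Opt}$ vertices in expectation. Now fix the scheme, and let $W$ be the number of edges covered in step 3.

Let $z_E>0$. Let $y$ be the distribution of the least vertex of a sample from $\mu_E$, conditioned on the sample being nonempty. By consistency, $C_j$ meets $E$ with probability at least $z_Ey(B_j)$. The function $z\mapsto1-\prod_j(1-zy(B_j))$ is concave on $[0,1]$ and vanishes at 0. So $E$ is covered with probability at least $z_E(1-1/\Delta)$, and
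$$\mathbb EW\ge k-k/\Delta\ge k-\mathrm{Opt}.$$

The coverage of two edges is independent unless some $B_j$ meets both. Each edge therefore depends on boundedly many others. Also $\mathbb EW\le\Delta\max_v|T_v|\cdot\mathrm{Opt}$. Hence $\operatorname{Var}W\le c\,\mathrm{Opt}$ for a bounded $c$.

If $\mathrm{Opt}\le c$, exhaustive search finds an optimum. Otherwise step 4 adds at most
$$\mathbb E(k-W)_+\le\mathrm{Opt}+\sqrt{c\,\mathrm{Opt}}\le2\,\mathrm{Opt}$$
vertices in expectation. Markov's inequality and repetition give every ratio above $t+2$. ∎

### 4.2 From overlaps to tokens

Whether an edge is served can be checked on pairs of vertices.

**Lemma 4** *Let $\kappa\ge2$ and $t_0=\varphi(\kappa)\ln\Delta$. An edge $E$ is served if $|T_v|\ge t_0$ for all $v\in E$, and $\sum_{u,v}y_uy_v|T_u\cap T_v|\ge t_0/\kappa$ for every probability vector $y$ on $E$.*

*Proof* The function $\psi(p)=-\ln(1-p)/p=\sum_{i\ge0}p^i/(i+1)$ is convex. Its tangent $a_0+a_1p$ at $1/\kappa$ has $a_1>0$ and $a_0=1-\sum_{i\ge2}\frac{i-1}{i+1}\kappa^{-i}>0$.

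Put $p_j=y(B_j)$. We may assume that all $p_j<1$. The hypotheses give $\sum p_j\ge t_0$ and $\sum p_j^2\ge t_0/\kappa$. Thus
$$-\sum_j\ln(1-p_j)\ge a_0t_0+a_1t_0/\kappa=t_0\psi(1/\kappa)=\ln\Delta .\qquad∎$$

If $y$ is a probability vector on an edge, the function $\sum_vy_v\mathbf 1_{P_v}$ has sum $\Delta$ and support of size at most $D$. The Cauchy–Schwarz inequality gives
$$\sum_{u,v}y_uy_v\,\omega(u,v)\ge\Delta/D .\tag{2}$$
We would like tokens to overlap as the sets $P_v$ do, but we can afford only $O(\ln\Delta)$ tokens per vertex. The next lemma compresses each $P_v$ to a number of coordinates independent of $\Delta$, without decreasing any large overlap.

**Lemma 5** *Let $K\ge2$ be an integer, $D\le K\Delta$ and $0<\eta\le1/(2K)$. Put $M(K,\eta)=2K(K/\eta)^{4K+1}$, and let $I$ be a maximal independent set of $G_\eta$. Distances below refer to $G_\eta$.*

*(i) For every edge $E$, each component of $G_\eta[E]$ has diameter less than $4K$.*

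*(ii) Every ball of radius $4K+1$ contains at most $M(K,\eta)$ vertices of $I$.*

*(iii) In polynomial time one can compute probability vectors $\alpha_v$ on $I$, supported within distance $4K$ of $v$, such that*
$$\sum_{j\in I}\min\{\alpha_u(j),\alpha_v(j)\}\ge\omega(u,v)\quad\text{whenever }\omega(u,v)\ge\eta .$$

*Proof* (i) Suppose an edge contains $a$ vertices that are independent in $G_\eta$. The uniform vector on them gives $1/K<1/a+\eta$ in (2). Hence $a<2K$. A shortest path of length $4K$ would contain a larger independent set.

(ii) Let $X_i$ be the union of the sets $P_u$ over all $u$ within distance $i$ of the center. Each edge of $X_{i+1}$ lies in some $P_u$ with $|P_u\cap X_i|\ge\eta\Delta$, so it meets at least $\eta\Delta$ edges of $X_i$. Double counting gives $\eta\Delta|X_{i+1}|\le D|X_i|$, and so $|X_i|\le(K/\eta)^i\Delta$. Each edge contains fewer than $2K$ vertices of $I$. The ball of radius $i$ therefore contains at most $2K|X_i|/\Delta$ of them.

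(iii) For each edge $E$ and each component of $G_\eta[E]$, choose an *anchor* in $I$ at distance at most 1 from that component. Let $\alpha_v(j)$ be the fraction of edges $E\in P_v$ in which the component of $v$ has anchor $j$. The bound on the support follows from (i). If $\omega(u,v)\ge\eta$, then $u$ and $v$ have the same anchor in every edge of $P_u\cap P_v$. ∎

For $t\ge0$ define the token set
$$J_v(t):=\{(j,i):j\in I,\ 1\le i\le\lceil t\alpha_v(j)\rceil\}.$$
By Lemma 5,
$$t\le|J_v(t)|\le t+M(K,\eta),\qquad|J_u(t)\cap J_v(t')|\ge\min\{t,t'\}\,\omega(u,v)\ \text{ if }\omega(u,v)\ge\eta .\tag{3}$$
In every scheme below, the holders of a token lie in a ball of bounded radius in $G$. So the sets $B_j$ are bounded, as required.

## 5 Analysis for edge degree at least $2\Delta$

**Theorem 4** *For every $\epsilon>0$ there is a $\Delta_0$ such that for all $\Delta\ge\Delta_0$ and all $D$ with $\kappa:=D/\Delta\ge2$,*
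$$(1-\epsilon)\,\varphi(\lfloor\kappa\rfloor)\ln\Delta\ \le\ \rho(\Delta,D)\ \le\ (1+\epsilon)\,\varphi(\kappa)\ln\Delta .$$
*The lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*Proof* It suffices to prove this for small $\epsilon$, with $O(\epsilon)$ in place of $\epsilon$. Fix an integer $K\ge2$ with $\varphi(K)\ge1-\epsilon$.

*Lower bound.* Put $h=\min\{\lfloor\kappa\rfloor,K\}$. Apply Theorem 3 with an accuracy $\epsilon'$, the corresponding $\lambda$, and $r=\lfloor\lambda/\sqrt{\epsilon'}\rfloor$. Condition (1) holds for large $\Delta$. If $x^hr/h<\lambda$, then $x\le(2h\sqrt{\epsilon'})^{1/h}$. Therefore
$$(1+\epsilon')\rho\ge\lambda\big(1-(2h\sqrt{\epsilon'})^{1/h}-c_h\sqrt{\epsilon'}\big).$$
Only finitely many values of $h$ occur, so a small enough $\epsilon'$ gives the bound.

*Upper bound.* If $\kappa>K$, give each vertex $\lceil\ln\Delta\rceil$ tokens of its own. Every edge is served, because $\prod_v(1-y_v)\le1/e$. Lemma 3 gives $\rho\le\ln\Delta+3$, which suffices.

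If $\kappa\le K$, apply Lemma 5 with $\eta=\epsilon/K$. Put $t=\varphi(\kappa)\ln\Delta/(1-\epsilon)$ and $T_v=J_v(t)$. By (3), $|T_u\cap T_v|\ge t(\omega(u,v)-\eta)$ for all $u,v$. So (2) gives
$$\sum_{u,v}y_uy_v|T_u\cap T_v|\ge t(1/\kappa-\eta)\ge(1-\epsilon)t/\kappa$$
on every edge. By Lemma 4 all edges are served, and Lemma 3 yields $\rho\le t+M(K,\eta)+2$. ∎

## 6 Analysis for edge degree below $2\Delta$

Let $\Delta\le D<2\Delta$, and put
$$d:=\frac{\Delta}{2\Delta-D},\qquad L:=\log_4\Delta .$$
Since $d\le\Delta$, a large $d$ forces a large $L$. If $u,v,w$ lie in a common edge, inclusion–exclusion gives
$$\omega(u,v)\ge1/d,\qquad\omega(u,v)+\omega(u,w)+\omega(v,w)\ge1 .\tag{4}$$

Apply Lemma 5 with $K=2$ and $\eta=1/4$. Then $M:=M(2,1/4)$ is an absolute constant. Choose $\theta$ uniformly in $(0,1/M]$. The *color* $\chi(v)$ is the least $j\in I$ with $\alpha_v(j)\ge\theta$. It exists because $\alpha_v$ has at most $M$ nonzero entries. Let
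$$\Gamma(v):=\{\chi(u):\omega(u,v)>0\}.$$

**Lemma 6** *For all vertices $v,v'$ the following holds.*

*(i) $|\Gamma(v)|\le d+Z_v$, where $Z_v\ge0$ and $\mathbb EZ_v\le M+8M^3$.*

*(ii) $|\Gamma(v)\setminus\Gamma(v')|\le M+Md\,(1-\omega(v,v'))$.*

*Proof* For $\delta\le3/4$ put $Q(w,\delta)=\{u:\omega(u,w)\ge1-\delta\}$. By Lemma 5(ii), this set carries at most $M$ colors. By Lemma 5(iii), its members satisfy $|\alpha_u(j)-\alpha_w(j)|\le\delta$ for all $j$. So it is monochromatic unless $\theta$ is within $\delta$ of one of the at most $M+1$ values of $\alpha_w$. This has probability at most $4M^2\delta$. Hence $Q(w,\delta)$ carries at most $1+4M^3\delta$ colors in expectation.

Fix $X\subseteq P_v$. Consider the vertices $u$ with $0<\omega(u,v)<1/4$ whose *trace* $P_u\cap P_v$ lies in $X$. Scan them by decreasing overlap with $v$, and keep a vertex if its trace is disjoint from all traces kept before.

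Let $u_1,\dots,u_a$ be the kept vertices, and put $\tau_i=\omega(u_i,v)$. They do not depend on $\theta$. We have $\sum\tau_i\le|X|/\Delta$, so $a\le d|X|/\Delta$ by (4). Every scanned $u$ lies in a common edge with $v$ and some $u_i$ with $\tau_i\ge\omega(u,v)$. By (4), $u\in Q(u_i,2\tau_i)$.

(i) Take $X=P_v$. Every color of $\Gamma(v)$ occurs on $Q(v,3/4)$ or on some $Q(u_i,2\tau_i)$. One color from each of the latter sets accounts for at most $d$ colors. The expected number of the others is at most $M+8M^3\sum\tau_i$.

(ii) A color of $\Gamma(v)\setminus\Gamma(v')$ is carried by a vertex whose trace is nonempty and lies in $X=P_v\setminus P_{v'}$. Such vertices lie in at most $1+d(1-\omega(v,v'))$ of the sets $Q$, each carrying at most $M$ colors. ∎

**Theorem 5** *Let $\Delta\le D<2\Delta$.*

*(i) $\rho(\Delta,D)\le d/2+O(1)$, with an absolute implied constant.*

*(ii) For every $\epsilon>0$ there is a $d_0$ such that $d\ge d_0$ implies*
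$$(1-\epsilon)\Phi(d,L)\le\rho(\Delta,D)\le(1+\epsilon)\Phi(d,L).$$
*The lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*Proof* Give each $j\in I$ an independent uniform time $\sigma_j\in[0,1]$, and fix $\xi\in(0,1]$. Call $v$ *early* if $\sigma_{\chi(v)}\le\xi$, and *late* otherwise. Give $v$ the tokens
$$A_v:=\{j\in\Gamma(v):\sigma_j\le\min\{\xi,\sigma_{\chi(v)}\}\}.$$
If an edge contains an early vertex, all its vertices hold the color of least time on that edge. So the edge is served. By Lemma 6(i),
$$\mathbb E\big(|A_v|\,\mathbf 1_{v\text{ early}}\big)\le\int_0^\xi\big(1+x\,\mathbb E|\Gamma(v)|\big)\,dx\le\frac{\xi^2d}2+O(1).\tag{5}$$
For $\xi=1$ all vertices are early, and Lemma 3 proves (i).

In (ii) we may take $\epsilon<1/10$, and it suffices to obtain relative errors that tend to 0 with $\epsilon$.

*Upper bound in (ii).* For $d\le L$ use (i). For $d>L/\epsilon$ we have $\Phi(d,L)\ge(1-\epsilon)L$, and Theorem 4 gives $\rho(\Delta,D)\le\rho(\Delta,2\Delta)\le(1+\epsilon)L$. So let $L<d\le L/\epsilon$, and put
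$$\xi=L/d,\qquad\gamma=\epsilon^2,\qquad\beta=M+2\gamma Md,\qquad t=\frac{L+\beta}{1-2\gamma}.$$
Then $t=(1+O(\epsilon))L+O(1)$.

We add two further kinds of tokens. First, every late vertex $v$ receives $J_v((t-|A_v|)_+)$. Second, take a maximal independent set $I'$ of $G_\gamma$. For each $j\in I'$ create a new token, held by all vertices within $G_\gamma$-distance 8 of $j$. By Lemma 5(ii), a vertex holds at most $M(2,\gamma)$ of these.

**Claim 4** *Every edge $E$ is served.*

We may assume that all vertices of $E$ are late. If $G_\gamma[E]$ is connected, Lemma 5(i) shows that they hold a common token from $I'$.

Otherwise split $E$ into nonempty parts $E_1,E_2$ with all overlaps between the parts below $\gamma$. Let $u,v$ lie in the same part, possibly with $u=v$, and assume $|A_u|\ge|A_v|$. By (4), $\omega(u,v)\ge1-2\gamma$. Both vertices are late, so $A_u\setminus A_v\subseteq\Gamma(u)\setminus\Gamma(v)$. Lemma 6(ii) and (3) give
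$$|T_u\cap T_v|\ge|A_u|-\beta+(1-2\gamma)(t-|A_u|)_+\ge(1-2\gamma)t-\beta=L .$$
Since $y(E_1)^2+y(E_2)^2\ge1/2$ and $L=\varphi(2)\ln\Delta$, Lemma 4 applies with $\kappa=2$. This proves Claim 4.

A late vertex holds at most $\max\{|A_v|,t\}+O_\epsilon(1)$ tokens. Being late has probability $1-\xi$ and is independent of $\theta$. Given $\theta$ and that $v$ is late, $|A_v|$ is binomial with parameters $|\Gamma(v)|-1$ and $\xi$. The first $\lfloor d\rfloor$ trials have mean and variance at most $L$, and there are at most $Z_v$ further trials. So the expectation of $(|A_v|-L)_+$ for late $v$ is at most $\sqrt L+O(1)$. Together with (5),
$$\mathbb E|T_v|\le\frac{\xi^2d}2+(1-\xi)t+\sqrt L+O_\epsilon(1)\le\Phi(d,L)+O(\epsilon L)+\sqrt L+O_\epsilon(1).$$
Here $\Phi(d,L)\ge L/2$, so Lemma 3 gives the upper bound.

*Lower bound in (ii).* Put $d'=\min\{d,L/\sqrt\epsilon\}$ and $r=\lfloor(1-\epsilon)d'\rfloor$. For large $d$, condition (1) holds. Also $(1-\epsilon)\Delta/r\ge\Delta/d=2\Delta-D$. Theorem 3 with $h=2$ gives
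$$(1+\epsilon)\rho\ge\Phi(r,\lambda)-c_2\epsilon r .$$
We have $r\ge(1-2\epsilon)d'$ and $\lambda\ge(1-2\epsilon)L$, so
$$\Phi(r,\lambda)\ge(1-2\epsilon)\Phi(d',L)\ge(1-2\epsilon)(1-\sqrt\epsilon)\Phi(d,L).$$
Finally, $\epsilon r\le\sqrt\epsilon\min\{d,L\}\le2\sqrt\epsilon\,\Phi(d,L)$. ∎

## 7 Analysis for edge degree near $5\Delta/3$

**Theorem 6** *(i) For constants $\Delta,D$ with $D<5\Delta/3$, the $k$-partial vertex cover problem on $\mathcal R(\Delta,D)$ is solvable in polynomial time.*

*(ii) If $\Delta\ge8$ and $D\ge(5\Delta+7)/3$, then $\rho(\Delta,D)>1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof* (i) By (4), adjacent vertices of $G$ have overlap greater than $1/3$. Nonadjacent vertices have disjoint sets $P_v$. So $G$ has no induced claw.

Suppose $v_1v_2v_3$ is the triangle of an induced net. Each $v_i$ shares more than $\Delta/3$ edges with its pendant vertex, and these edges contain no other $v_j$. Thus $P_{v_1}\cap P_{v_2}$ and $P_{v_1}\cap P_{v_3}$ lie in a set of fewer than $2\Delta/3$ edges, and so they have a common member. The degree of this edge is at least $|P_{v_1}\cup P_{v_2}\cup P_{v_3}|>5\Delta/3$, a contradiction.

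Consider the breadth-first layers of a component of $G$. Suppose one layer contains three vertices at pairwise distance at least 3. Choose a shortest path from each of them to the root. These paths induce a connected subgraph in which the three vertices have degree one. Such a graph has no Hamiltonian path, contrary to Theorem 2.

Hence every layer is covered by two balls of radius 2 and has bounded size. Every edge of $\mathcal H$ is a clique of $G$, so it lies within two consecutive layers. Dynamic programming over the layers of all components now solves the problem. A state records the chosen subset of the current layer and the number of covered edges among those contained in the layers processed so far.

(ii) Take a cubic graph and put $b=\lfloor(\Delta+1)/3\rfloor\ge3$. Give each graph edge $b$ points. For each graph vertex $u$, let $R_u$ consist of the points of its three edges and $\Delta+1-3b$ private points. The vertices of $\mathcal H$ are all $\Delta$-subsets of the sets $R_u$. Its edges are distinct and have degree at most $2(\Delta+1)-b\le(5\Delta+7)/3$.

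Two of these subsets are disjoint exactly when they come from distinct nonadjacent graph vertices. So if the graph has an independent set of size $a$, then $\mathrm{Opt}=a$ for $k=a\Delta$.

Conversely, list at most $(1+\delta)a$ subsets that cover at least $a\Delta$ points. A subset that meets an earlier one adds at most $\Delta-1$ new points, so there are at most $\delta a\Delta$ such subsets. The others give an independent set of size at least $(1-\delta\Delta)a$. By trying every $a$, we see that $\rho=1$ would contradict the APX-hardness of independent set in cubic graphs. ∎

## 8 Further work

Theorem 4 leaves a gap for nonintegral $D/\Delta$, and we do not know whether either bound is then tight. The exact threshold for fixed $D/\Delta\in(5/3,2)$ is also open. Finally, the shared points in Sect. 3 produce edges of unequal sizes. It would be interesting to know how the window below $2\Delta$ changes for hypergraphs that are both regular and uniform.

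## References

- Alimonti P, Kann V (2000) Some APX-completeness results for cubic graphs. Theor Comput Sci 237:123–134
- Duffus D, Gould RJ, Jacobson MS (1981) Forbidden subgraphs and the Hamiltonian theme. In: The theory and applications of graphs. Wiley, pp 297–316
- El Ouali M, Fohlin H, Srivastav A (2016) An approximation algorithm for the partial vertex cover problem in hypergraphs. J Comb Optim 31:846–864
- Feige U (1998) A threshold of ln n for approximating set cover. J ACM 45(4):634–652
- Gandhi R, Khuller S, Srinivasan A (2004) Approximation algorithms for partial covering problems. J Algorithms 53(1):55–84
- Karthik CS, Minzer D (2026) Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775
- Khot S, Regev O (2008) Vertex cover might be hard to approximate to within 2−ε. J Comput Syst Sci 74(3):335–349
- Lee E, Manurangsi P (2024) Hardness of approximating bounded-degree Max 2-CSP and independent set on k-claw-free graphs. In: ITCS 2024. arXiv:2309.04099
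- Lund C, Yannakakis M (1994) On the hardness of approximating minimization problems. J ACM 41:960–981
- Manurangsi P (2019) A note on degree vs gap of Min-Rep label cover and improved inapproximability for connectivity problems. Inf Process Lett. arXiv:1807.00936
- Minzer D, Zheng KZ (2024) Near optimal alphabet-soundness tradeoff PCPs. In: STOC 2024. arXiv:2404.07441
- Moshkovitz D (2015) The projection games conjecture and the NP-hardness of ln n-approximating set-cover. Theory Comput 11:221–235
- Saket R, Sviridenko M (2012) New and improved bounds for the minimum set cover problem. In: APPROX 2012, pp 288–300
- Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J Discrete Math 3:411–430
- Slavík P (1997) Improved performance of the greedy algorithm for partial cover. Inf Process Lett 64:251–254
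- Trevisan L (2001) Non-approximability results for optimization problems on bounded degree instances. In: STOC 2001, pp 453–461
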